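# Skewness Facets of the Two-Connected Planar Spanning Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Simone and Jünger obtained facets $x(F)\ge 1$ of the two-connected planar spanning subgraph polytope by subdividing the edges of $K_5$ and $K_{3,3}$. We apply their construction to an arbitrary two-connected nonplanar graph and determine the best right-hand side. When every edge is subdivided at least twice, we characterize the graphs that yield a facet. For subdivisions of complete and complete bipartite graphs, and for large graphs of minimum degree at least nine tenths of their order, we give an explicit answer that also allows edges subdivided once. On $n$ vertices the right-hand sides reach $n/2-O(\sqrt n)$, and they cannot exceed $n/2$ when the edges outside $F$ form a two-connected spanning graph.

**Keywords:** Planar graphs, two-connected graphs, skewness, polyhedra, facets.

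## 1 Introduction

We follow [2] for graph theory and [8] for polyhedra. Graphs are finite and simple, and an edge is identified with the set of its two ends. The *skewness* of a graph is the least number of edges whose removal makes it planar. A *triangulation* is a maximal planar graph on $m\ge4$ vertices. It is three-connected and has $3m-6$ edges and $2m-4$ faces. To *insert* a new vertex in a face is to join it to the three vertices of that face. Every graph counts as a subdivision of itself. For a set $F$ of edges, $x(F)=\sum_{e\in F}x_e$. We often use the following fact: if two two-connected planar graphs share just one edge and its ends, then their union is two-connected and planar.

Finding a two-connected planar spanning subgraph of maximum weight in $K_n$ is an NP-hard problem from graph drawing [7]. We call such subgraphs *solutions*, and write $P(K_n)$ for the convex hull of their incidence vectors. For $n\ge4$ this polytope has full dimension, since each edge can be added as a chord to some Hamiltonian cycle. It is contained in the polytope $Q_1(K_n)$ of planar subgraphs [5] and in the polytope $Q_2(K_n)$ of two-connected spanning subgraphs [9]. Mutzel [7] studied the facets that $P(K_n)$ inherits from these two. De Simone and Jünger [1] found two classes of facets whose inequalities are valid for neither. Both have the form $x(F)\ge1$, and they come from subdividing every edge of $K_5$ or of $K_{3,3}$. We know of no later extension of their result.

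Our aim is to replace $K_5$ and $K_{3,3}$ by any two-connected nonplanar graph $H$. Theorem 1 gives the best right-hand side, together with a facet criterion that is exact when every edge is subdivided at least twice. If some edge is subdivided only once, the criterion is still necessary, and we prove sufficiency under one more condition. The following consequences hold whenever every edge is subdivided at least once. Here $k$ is the skewness of $H$.

- If $H$ is a subdivision of $K_t$ ($t\ge5$) or of $K_{p,q}$ ($p,q\ge3$), then $x(F)\ge\lceil k/2\rceil$ defines a facet if and only if $k$ is odd (Theorem 2). The two theorems of [1] are the cases $H=K_5$ and $H=K_{3,3}$.
- If $H$ has sufficiently large order $m$ and minimum degree at least $9m/10$, then the same inequality defines a facet if and only if $k$ is odd and $H$ is complete multipartite (Theorem 3).

Theorem 4 shows that the right-hand sides reached in this way are asymptotically the largest possible among all valid inequalities $x(F)\ge r$ with $K_n-F$ two-connected.

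The construction and the outline of our facet proof are taken from [1]. Halving a count and rounding up is familiar from the odd-set inequalities for matchings [3] and the cover inequalities for two-connected subgraphs [9]. Joining pendant pieces in pairs goes back to Eswaran and Tarjan [4].

## 2 Facets arising from an arbitrary two-connected nonplanar graph

Let $H=(W,E)$ be two-connected and nonplanar, with $m$ vertices and skewness $k$. Subdivide each edge $e$ by a set $B_e$ of $N_e\ge1$ new vertices. As in [1], the vertices of $W$ are *white* and the new ones are *black*. Let $K_n$ be the complete graph on all these vertices. An edge of $K_n$ is *free* if both its ends are white, or if both lie in $B_e\cup e$ for some $e\in E$. Let $F$ be the set of all other edges.

Let $T$ be a triangulation on $W$, not necessarily a subgraph of $H$. An edge of $H$ is *missing* if it is not in $T$. Two missing edges are *linked* if some edge of $T$ joins an end of one to an end of the other. A *scheme* consists of $T$ and a partition $\Pi$ of the missing edges into linked pairs and one-element classes. An edge that forms a class by itself is *single*. The *cost* of the scheme is $|\Pi|$. Let $\rho(H)$ be the least cost of a scheme, and call the schemes of this cost *optimal*.

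A scheme with $d$ missing edges, $\sigma$ of them single, satisfies
$$2|\Pi|=d+\sigma,\qquad d\ge k. \tag{1}$$
Since every planar graph on $W$ extends to a triangulation, it follows that $\lceil k/2\rceil\le\rho(H)\le k$.

We study the inequality
$$x(F)\ge\rho(H). \tag{2}$$
The edgeless graph violates it, and so does the subdivided copy of $H$. Hence it is valid for neither $Q_1(K_n)$ nor $Q_2(K_n)$.

If all $N_e\ge2$, even $Q_1(K_n)\cap Q_2(K_n)$ contains a point with $x(F)=0$. To see this, fix for each $e=uv$ a path with vertex set $B_e$ and ends $b,b'$. Adding $ub,vb'$ for every $e$ gives a two-connected graph, and so does adding $ub',vb$. Adding $ub,ub'$ for every $e$ gives a planar graph, and so does adding $vb,vb'$. The two pairs of incidence vectors have the same midpoint.

Consider the following conditions.

**(A)** For every $e\in E$ and $w\in W\setminus e$, there is an optimal scheme in which $e$ is single and $w$ is adjacent in $T$ to an end of some single edge (possibly $e$).

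**(B)** Any two vertices of $W$ are adjacent in the triangulation of some optimal scheme.

**(C)** For all $e,w$ as in (A) and every $f\in E$ with $w\in f$ and $N_f=1$, the scheme in (A) can be chosen with $f$ in $T$.

Conditions (A) and (B) depend on $H$ alone.

**Theorem 1** *Let $H$ be two-connected and nonplanar. The minimum of $x(F)$ over $P(K_n)$ is $\rho(H)$. For (2) to define a facet of $P(K_n)$, conditions (A) and (B) are necessary, and (A), (B), (C) together are sufficient. In particular, if all $N_e\ge2$, then (2) defines a facet if and only if (A) and (B) hold.*

**Proof.** *Validity.* Let $S$ be a solution. Each component $C$ of $S-W$ has at least two white neighbours; choose two of them, $u_C$ and $v_C$. The graph on $W$ formed by $S[W]$ and all the edges $u_Cv_C$ is a minor of $S$. It is therefore planar, and we extend it to a triangulation $T$.

Let $I(C)$ be the set of those $e\in E$ for which $B_e$ meets $C$. Let $\varphi(C)$ be the number of edges of $S$ that lie in $F$ and have an end in $C$. Then $|E(S)\cap F|=\sum_C\varphi(C)$. Since $C$ is connected, at least $|I(C)|-1$ of its own edges lie in $F$. We form at most $\varphi(C)$ classes from $I(C)$, as follows.

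- If $\varphi(C)\ge|I(C)|$, each member of $I(C)$ forms a class by itself.
- If $\varphi(C)=|I(C)|-1$, all edges from $C$ to $W$ are free. Hence $u_C\in e$ and $v_C\in f$ for some $e,f\in I(C)$. If $e=f$, this edge is in $T$ and we omit it. Otherwise we form the class $\{e,f\}$. Every other member of $I(C)$ forms a class by itself.

Together the classes cover all missing edges. Remove from them the edges of $T$ and all repeated occurrences of an edge, and discard the empty classes. A surviving pair is linked by the corresponding edge $u_Cv_C$. We obtain a scheme of cost at most $|E(S)\cap F|$, so (2) is valid.

Conversely, take any scheme. Write $uB_ev$ for a path from $u$ to $v$ whose interior is $B_e$, in any order, and define $uB_eB_fv$ likewise. Add to $T$

- a path $uB_ev$ for each edge $e=uv$ of $H$ that is in $T$;
- a path $uB_eB_fv$ for each pair $\{e,f\}\in\Pi$, where $u\in e$, $v\in f$ and $uv$ is in $T$;
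- a path $uB_ew$ for each single edge $e$, where $u\in e$ and $uw$ is in $T$ (so $w\notin e$).

The ends of each path are adjacent in $T$, so the result is a solution. We call it a *realization* of the scheme. It has exactly $|\Pi|$ edges in $F$. Thus the minimum is $\rho(H)$. Solutions attaining it will be called *tight*.

*Necessity.* Suppose that (2) defines a facet. Its affine hull is the hyperplane $x(F)=\rho(H)$, which is not a coordinate hyperplane. So every edge of $K_n$ lies in a tight solution. The scheme constructed above from a tight solution $S$ is optimal, and its triangulation contains $S[W]$. This proves (B).

For (A), take $b\in B_e$ and a tight solution $S$ containing the edge $bw\in F$. Let $C$ be the component of $S-W$ containing $b$; then $\varphi(C)\ge|I(C)|$. Carry out the construction with $u_C=w$, and when removing repetitions keep the occurrences that come from $C$. The resulting cost cannot be less than $|E(S)\cap F|$. Hence $\varphi(C)=|I(C)|$ and no class becomes empty. In particular, all members of $I(C)$, including $e$, are single. Moreover $bw$ is the only edge of $F$ in $S$ from $C$ to $W$, so $v_C$ is an end of a member of $I(C)$. As $wv_C$ is in $T$, condition (A) follows.

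*Sufficiency.* Assume (A), (B) and (C), and let $c$ be a vector for which $c^Tx$ is constant on the tight solutions. It suffices to show that $c$ vanishes on the free edges and is constant on $F$.

We begin with the free edges. For each of them we exhibit two tight solutions that differ in that edge only.

Let $u,v$ be white. By (B), some optimal scheme has $uv$ in $T$. Since $T-uv$ is two-connected, $uv$ can be deleted from a realization. Hence $c_{uv}=0$.

Let $f=uv\in E$ with $N_f\ge2$, and realize an optimal scheme with $f$ in $T$. Given $b\in B_f$, order the path $uB_fv$ so that $b$ is next to $v$. The chord $ub$ can then be added, so $c_{ub}=0$. Symmetrically, $c_{vb}=0$. Given distinct $b,b'\in B_f$, replace $uB_fv$ by the two paths $ubv$ and $u(B_f\setminus\{b\})v$. The edge $bb'$ can be added, since with these paths and $uv$ it forms a subdivision of $K_4$. Hence $c_{bb'}=0$.

Let $f=uv\in E$ with $B_f=\{b\}$, and let $e\ne f$ be an edge of $H$ at $u$. By (C) with $w=v$, some optimal scheme has $e$ single and $f$ in $T$. In a realization, replace the path through $B_e$ by $uB_eb$. The result is a tight solution both with and without the edge $ub$. Hence $c_{ub}=0$, and symmetrically $c_{vb}=0$.

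We turn to $F$, and claim that
$$c_{bw}=c_{bb'}\qquad\text{whenever } e,f\in E,\ b\in B_e,\ b'\in B_f,\ w\in f\setminus e. \tag{3}$$
Take the scheme given by (A) for $e$ and $w$, with $f$ in $T$ if $N_f=1$. Let $g$ be a single edge with an end $v$ such that $vw$ is in $T$. As $g$ is missing, $w\notin g$, and so $g\neq f$. If $g=e$, realize the scheme using the path $vB_ew$. If $g\ne e$, use the one path $vB_gB_ew$ instead of the two paths for $g$ and $e$; it has exactly two edges in $F$. In both cases put $b$ next to $w$. This gives a tight solution containing $bw$.

Now take $b'$ out of its path. If $N_f=1$, delete $b'$ and its two free edges. If $N_f\ge2$, we may assume that $B_f$ was ordered so that no edge of $F$ in the solution meets $b'$; delete $b'$ and join its two neighbours by a free edge. Then use $b'$ to subdivide $bw$. The new graph is again $T$ together with paths whose ends are adjacent in $T$. Apart from free edges, the only change is that $bb'$ replaces $bw$. So the new graph is a tight solution, and (3) follows.

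By (3), $c_{bb'}$ does not depend on the choice of $b'\in B_f$, and by symmetry it does not depend on $b\in B_e$. Denote it by $\gamma(e,f)$. Then $c_{bw}$ does not depend on $b\in B_e$ either; denote it by $\alpha(e,w)$. We have
$$\alpha(e,w)=\gamma(e,f)=\alpha(f,u)\qquad\text{for } w\in f\setminus e,\ u\in e\setminus f. \tag{4}$$
Fix $w$, and let $e,e'$ be edges of $H-w$ with a common end $u$. Some edge $f$ of $H$ at $w$ avoids $u$, and (4) gives $\alpha(e,w)=\alpha(f,u)=\alpha(e',w)$. Since $H-w$ is connected, $\alpha(e,w)$ depends on $w$ only.

Finally, for distinct $u,w\in W$ there are an edge of $H$ at $u$ avoiding $w$ and an edge of $H$ at $w$ avoiding $u$. By (4), the values belonging to $u$ and $w$ agree. So $\alpha$ and $\gamma$ take one common value, and $c$ is constant on $F$. ∎

## 3 Facets arising from subdivisions of $K_t$ and $K_{p,q}$

For the graphs in the next theorem, the conditions of Theorem 1 come down to parity. Note that $H$ may itself be a proper subdivision. Its vertices of degree two are then white, so $F$ differs from the set obtained by increasing the numbers $N_e$.

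**Theorem 2** *Let $H$ be a subdivision of $K_t$ with $t\ge5$, or of $K_{p,q}$ with $p,q\ge3$. Then $k=\binom{t-3}{2}$ or $k=(p-2)(q-2)$, respectively, and $\rho(H)=\lceil k/2\rceil$. For every choice of the numbers $N_e\ge1$, the inequality $x(F)\ge\lceil k/2\rceil$ defines a facet of $P(K_n)$ if and only if $k$ is odd. This means $t\equiv1,2\pmod 4$ in the first case, and $p,q$ both odd in the second.*

**Proof.** Subdivision does not change the skewness, and Euler's formula shows that the skewness is at least the stated value of $k$. We shall construct schemes with $k$ missing edges and cost $\lceil k/2\rceil$. By (1) they are optimal. If $k$ is even, (1) then shows that no optimal scheme has a single edge, so (A) fails. If $k$ is odd, we prove (B) and the following property.

**(D)** For any distinct $e,f\in E$, there is an optimal scheme in which $e$ is single and some face of $T$ contains both the edge $f$ and an end of $e$.

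Property (D) implies (A) and (C), because each $w\in f\setminus e$ is adjacent in $T$ to that end of $e$.

*The graph $K_t$.* Let $T$ consist of a path $v_1\cdots v_{t-2}$, an edge $ab$, and all edges from $\{a,b\}$ to the path. The missing edges are the $k$ edges $v_iv_j$ with $j\ge i+2$. In the lexicographic order of the pairs $(i,j)$, consecutive missing edges are linked by an edge of the path. Pair them off in this order, leaving the first edge $e=v_1v_3$ single if $k$ is odd.

By symmetry, (D) needs to be checked for one edge $f$ meeting $e$ and one disjoint from $e$. The face $abv_1$ serves for both $f=av_1$ and $f=ab$. Condition (B) also follows by symmetry.

*The graph $K_{p,q}$.* Let the sides be $\{a_1,\dots,a_p\}$ and $\{b_1,\dots,b_q\}$. Draw the cycle $a_1b_1a_pb_q$. Inside it, draw the path $a_1a_2\cdots a_p$ and join its interior vertices to $b_1$ and $b_q$. Outside it, draw the path $b_1b_2\cdots b_q$ and join its interior vertices to $a_1$ and $a_p$. In this triangulation the missing edges are the $k$ edges $a_ib_j$ with $1<i<p$ and $1<j<q$. Again, lexicographically consecutive ones are linked. Pair them off, leaving $e=a_2b_2$ single if $k$ is odd.

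By symmetry, (D) needs to be checked for $f=a_2b_1$, $f=a_1b_2$ and $f=a_1b_1$. The first two lie in $T$ and meet $e$. The third lies on the face $a_1a_2b_1$. Condition (B) follows by symmetry from the edges $a_1a_2$, $b_1b_2$ and $a_1b_1$ of $T$.

*Subdivisions.* Suppose that our assertions hold for $H$, and let $H'$ arise by subdividing an edge $g=uv$ with a new vertex $z$. Given an optimal scheme for $H$, call a face of $T$ *admissible* in the following cases:

- $g$ is in $T$, and the face contains $g$;
- $g$ is single, and the face contains an end of $g$;
- $g$ belongs to a pair, and the face contains the end of $g$ not used by a fixed edge linking that pair.

There are always at least two admissible faces. Insert $z$ in one of them. In the first case both halves of $g$ lie in the new triangulation. In the other cases exactly one half is missing, and it can take the place of $g$ in $\Pi$. The cost and the number of missing edges are unchanged, so we get an optimal scheme for $H'$.

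Let $k$ be odd. To prove (D) for $H'$, let $e',f'$ be distinct edges of $H'$, coming from the edges $e,f$ of $H$. If $e=f=g$, say $e'=zu$ and $f'=zv$, take an optimal scheme with $g$ single and insert $z$ in a face at $v$. Otherwise $e\neq f$, and we take the scheme and the face $\Delta$ that (D) provides for $e,f$.

- If $g\notin\{e,f\}$, insert $z$ in an admissible face other than $\Delta$.
- If $g=f$, insert $z$ in $\Delta$. The two new faces containing $f'$ cover all three vertices of $\Delta$, so one of them contains an end of $e$.
- If $g=e$, say $e'=zu$, then $\Delta$ contains exactly one of $u,v$. If it contains $u$, insert $z$ in a face at $v$; then $\Delta$ remains a face. If it contains $v$, insert $z$ in $\Delta$; then $f$ and $z$ form a face.

This proves (D). Condition (B) is inherited for pairs of old vertices. For the pairs $zu$ and $zv$, start from an optimal scheme with $g$ in $T$. For a pair $zw$ with $w\notin g$, apply (D) in $H$ to $g$ and an edge at $w$, and insert $z$ in the face obtained. The theorem follows by induction and Theorem 1. ∎

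We can now list all graphs for which the construction gives a facet with right-hand side one.

**Corollary** *Let $H$ be two-connected and nonplanar, and let all $N_e\ge1$. Then $x(F)\ge1$ defines a facet of $P(K_n)$ if and only if $H$ is a subdivision of $K_5$ or $K_{3,3}$.*

**Proof.** Sufficiency is part of Theorem 2. If the inequality defines a facet, then $\rho(H)=1$, and by (A) every $e\in E$ is the only missing edge of some scheme. Thus $H-e$ is planar for every $e$, and Kuratowski's theorem gives the result. ∎

Already these facets far outnumber the $2^{O(n)}$ facets of [1]. For $n\ge15$, let $H$ be a subdivision of $K_5$ on $\lfloor (n-5)/2\rfloor$ vertices. Put $N_e=1$ for all $e$, except that one $N_e$ equals $2$ if $n$ is even. In the graph of free edges the black vertices are those of degree at most three. So each automorphism of that graph induces one of $H$, and there are at most $2\cdot120$ of them. Relabelling the vertices therefore gives at least $n!/240$ different facets.

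## 4 Facets arising from dense graphs

The *cube* of a path or cycle is obtained by joining all vertices at distance at most three. The cube of a path on at least four vertices is a triangulation of maximum degree at most six.

We use two known results. Komlós, Sárközy and Szemerédi [6] proved that every graph of sufficiently large order $m$ and minimum degree at least $3m/4$ contains the cube of a Hamiltonian cycle. Tutte [10] proved that a graph $L$ has a perfect matching if $L-X$ has at most $|X|$ odd components for every vertex set $X$.

**Lemma** *Let $H$ have $m\ge100$ vertices and minimum degree at least $9m/10$. Let $T$ be a triangulation on $W$ obtained from the cube of a path by inserting at most three vertices. Let $D$ be a set of even size that consists of all the missing edges, or of all but one. Then $D$ can be partitioned into linked pairs.*

**Proof.** All degrees in $T$ are at most nine, so every vertex meets at least $9m/10-10\ge4m/5$ edges of $D$. Let $L$ be the graph on $D$ in which linked edges are adjacent. Let $X\subseteq D$, and let $Z$ be the set of vertices of $W$ that meet no edge of $D\setminus X$.

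If $uv$ is an edge of $T-Z$, then $D\setminus X$ has edges at both $u$ and $v$, and each of those at $u$ is linked to each of those at $v$. Consequently, if $K$ is a component of $T-Z$ with at least two vertices, all edges of $D\setminus X$ that meet $K$ lie in one component of $L-X$.

If $Z$ is empty, it follows that $L-X$ is connected. As $|D|$ is even, Tutte's condition holds for $X$.

Now let $\zeta=|Z|\ge1$. Every edge of $D$ that meets $Z$ is in $X$, so $|X|\ge2\zeta m/5$. Each break in the cube of a path requires deleting three consecutive vertices. Hence $T-Z$ has $s\le\zeta/3+4$ components. An edge of $D\setminus X$ either meets a component with at least two vertices or joins two one-vertex components. So the number of components of $L-X$ is at most
$$s+\binom s2\le\frac{(\zeta/3+5)^2}{2}\le\frac{\zeta^2}{9}+25\le\frac{2\zeta m}{5}\le|X| .$$
Thus $L$ has a perfect matching. ∎

**Theorem 3** *There is an $m_0$ with the following property. Let $H$ have $m\ge m_0$ vertices and minimum degree at least $9m/10$. Then $k=|E|-3m+6$ and $\rho(H)=\lceil k/2\rceil$. For every choice of the numbers $N_e\ge1$, the inequality $x(F)\ge\lceil k/2\rceil$ defines a facet of $P(K_n)$ if and only if $k$ is odd and $H$ is complete multipartite.*

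**Proof.** For large $m$ the graph $H$ is two-connected and nonplanar, and by [6] it contains the cube of a Hamiltonian path. This gives the value of $k$. The Lemma and (1) give $\rho(H)=\lceil k/2\rceil$.

Suppose that the inequality defines a facet, so that (A) holds. By (1), an optimal scheme can have a single edge only if $k$ is odd, $d=k$ and $\sigma=1$. In that case $T\subseteq H$. Condition (A) therefore implies that every vertex $w$ is adjacent in $H$ to an end of every edge of $H-w$. So being equal or nonadjacent is an equivalence relation on $W$, and $H$ is complete multipartite.

For the converse, we first make an observation. Let $U$ be a set of at most three vertices. By [6], $H-U$ contains the cube $T_0$ of a Hamiltonian path. Mark the vertices of $T_0$ that are nonadjacent in $H$ to some member of $U$, and at most one further vertex. At most $3m/10$ vertices are marked. They lie on at most $18m/10$ faces, whereas $T_0$ has at least $2m-10$ faces. So $T_0$ has a face $abc$ without marked vertices.

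Now let $k$ be odd and $H$ complete multipartite. To verify (B) for $u,v$, take $U=\{u,v\}$. Insert $u$ in $abc$ and then $v$ in $uab$. The triangulation obtained lies in $H+uv$, so it has $k$ or $k+1$ missing edges. In either case the Lemma gives a scheme of cost $(k+1)/2$.

To verify (A) and (C), let $e=uu'$ and $f=ww'$ be edges of $H$ with $w\notin e$. Name the ends of $e$ so that $uw\in E$, taking $u=w'$ if $w'\in e$. Apply the observation to $U=\{u,w,w'\}$, with $u'$ as the further marked vertex. Insert $w$ in $abc$, then $u$ in $wab$, and finally, if $w'\ne u$, insert $w'$ in $wbc$. The triangulation obtained lies in $H$. It contains $f$ and $uw$, but not $e$. By the Lemma, the other $k-1$ missing edges split into linked pairs. Leaving $e$ single gives the required optimal scheme, and Theorem 1 completes the proof. ∎

## 5 The size of the right-hand side

In all our inequalities $K_n-F$ is two-connected, so two-connectivity alone does not force a solution to use any edge of $F$. The last theorem determines asymptotically how many such edges planarity can force. Its upper bound applies to every edge set $F$ with this property.

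**Theorem 4** *Let $n\ge15$. If $K_n-F$ is two-connected and $x(F)\ge r$ is valid for $P(K_n)$, then $r\le n/2$. Some inequality of this kind defines a facet of $P(K_n)$ and has $r\ge n/2-4\sqrt{2n}-2$.*

**Proof.** For the second assertion, take the largest $t\equiv1\pmod4$ with $\binom{t+1}2\le n$. Then $5\le t\le\sqrt{2n}$. Apply Theorem 2 to $K_t$, choosing the $N_e$ so that there are $n$ vertices in all. The bound follows from
$$k=\binom{t-3}{2}=\binom{t+5}{2}-8t-4>n-8t-4 .$$

For the first assertion, put $G=K_n-F$. We construct a solution with at most $n/2$ edges outside $G$. A minimal edge cover shows that the vertices can be partitioned into stars of $G$, each with at least two vertices. Among such partitions choose one whose sizes $n_1\ge\dots\ge n_s$ have the least sum of squares.

We claim that if $n_1\ge4$, then $s\ge2$ and $n_2\ge n_1-1$. A leaf $y$ of the first star has a neighbour $y'$ in $G$ other than its centre. If $y'$ were a leaf of a star with at least three vertices, splitting off $\{y,y'\}$ would lower the sum of squares. So $y'$ is the centre of another star, say the $j$-th; in a two-vertex star either vertex may serve as the centre. Moving $y$ to that star changes the sum of squares by $2(n_j-n_1+1)$. This cannot be negative, which proves the claim. In particular, $s\ge2$ in all cases.

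From each star take a path: the whole star if $n_i=2$, and the centre with two leaves otherwise. Join these paths into a cycle by $s$ added edges. The $i$-th star has $d_i=\max(n_i-3,0)$ unused leaves. Put $d=\sum_i d_i$. The claim gives
$$2\max_i d_i\le\sum_i d_i+1. \tag{5}$$

As long as at least two leaves are unused, take a star with the most unused leaves, and the next star along the cycle that has any. Such a second star exists by (5). Join an unused leaf of the first to an unused leaf of the second. Inequality (5) persists for the new numbers of unused leaves. This is clear if the maximum drops; if it does not, the sum before the step was at least twice the maximum plus one.

Each step adds a path between two centres. The stars passed over have no unused leaves, so no later path ends there. Hence all these paths can be drawn inside the cycle without crossings. If one leaf remains at the end, join it to a neighbour of its centre on the cycle.

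The result is a solution with at most $s+\lceil d/2\rceil$ edges outside $G$. If $d=0$, this is at most $n/2$ because $n\ge2s$. If $d>0$, it is at most $n/2$ because $n\ge2s+d+1$. ∎
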